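# Symplectic Inverse-Explicit Integrators of Every Order, and the Number of Stages They Need

Claude

*Autonomous unpublished manuscript*

## Abstract

An integrator is inverse explicit if its residual can be evaluated without solving equations once both endpoints of a step are known, as they are when a Hamiltonian is learned from data. Noren, Eidnes and Celledoni showed that symplectic Runge–Kutta methods with this property have order at most two. We determine how far this barrier extends. With $d$ degrees of freedom, it holds for every method that combines at most $d(2d+1)$ evaluations of the Hamiltonian and its gradient in a smooth, possibly nonlinear, way. With one more evaluation it fails. We construct exactly symplectic, inverse-explicit methods of every order for non-separable Hamiltonians, using only evaluations of the vector field. For orders $2m+1$ and $2m+2$, we prove that $\Theta(d^{2m})$ evaluations are necessary and sufficient. For symmetric methods, the barrier holds for any number of evaluations.

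## 1 Introduction

Hamiltonian neural networks [1] recover the energy function of a mechanical system from samples of its trajectories. The loss function compares consecutive samples through a numerical integrator, and three properties of that integrator are desirable. High order keeps the discretization bias small. Symplecticity makes the learning target a modified Hamiltonian vector field [2, 3]. Inverse explicitness [4] removes nonlinear solves from training.

We study whether these properties can be combined for general systems

$$
\dot y=f(y)=J\nabla H(y),\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad y\in\mathbb R^{2d},\tag{1}
$$

where $H$ is smooth and need not be separable. Within the Runge–Kutta class they cannot. The inverse-explicit members of that class are the mono-implicit Runge–Kutta (MIRK) methods, and a symplectic MIRK method has order at most two [4, Theorem 4.4].

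We replace MIRK methods by arbitrary smooth algorithms that evaluate $H$ and $\nabla H$ at $s$ points, called stages. The results are these:

- The **order barrier** $p\le2$ holds for all such symplectic methods with $s\le d(2d+1)$. The threshold is exact, since order three is attained with $d(2d+1)+1$ stages (Theorem 4.3).
- There are **symplectic inverse-explicit methods of every order** that evaluate only $f$. For each fixed order, their number of stages is optimal up to a factor independent of $d$ (Theorem 4.3).
- For **symmetric methods** and for **partitioned MIRK methods**, the barrier holds for every $s$ (Theorem 4.4).

We also show that the new methods retain the noise reduction of the mean inverse integrator of [4], with bounds that involve no linearization (Theorem 5.1).

## 2 Related work

MIRK methods go back to Cash [5], and their order theory is developed in [6]. The closest work to ours is [4], which introduced inverse explicitness and proved the barrier for MIRK methods. The recent kernel method of Hu et al. [7] uses the midpoint and symplectic Euler rules, and gains order by extrapolating the learned Hamiltonians.

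Two known routes to high-order symplectic methods relax our requirements. Generating function methods [8] and modified midpoint rules [9] are inverse explicit, but need derivatives of $f$. Jayawardana and Ohsawa [11] combine the extended phase space splitting of Pihajoki [10] with a projection. McLachlan [12] showed that this gives symplectic Runge–Kutta methods of all orders that are mono-implicit in a wider sense. Their implicit unknown is a multiplier, so an equation remains to be solved when both endpoints are given. We know of no earlier symplectic inverse-explicit method of order above two for general $H$ that evaluates only $f$, and of no earlier lower bound depending on the dimension.

Several of our ingredients are classical. The one-stage case of our scheme is Feng's generalized midpoint family [8]. Splitting on a doubled phase space is the idea of [10], although our two copies are the two endpoints of the step. Prescribing the vector field independently at distinct stages is a standard way to prove that Runge–Kutta coefficient conditions are necessary [15], [13, Ch. VI.7]. Our stage count adapts the moment matrix argument for cubature formulas [16].

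## 3 Background on numerical integration

**Hamiltonian matrices:** Let $\omega(x,u)=x^TJu$ and $X^\dagger=J^{-1}X^TJ$, so that $\omega(Xx,u)=\omega(x,X^\dagger u)$. We write

$$
\mathfrak{sp}=\{X:X^\dagger=-X\}=\{JS:S=S^T\},\qquad \nu=\dim\mathfrak{sp}=d(2d+1).
$$

A matrix $X$ lies in $\mathfrak{sp}$ exactly when $\omega(x,Xu)$ is symmetric in $x,u$, and every symmetric bilinear form arises in this way. For (1) we have $f'(y)\in\mathfrak{sp}$.

**Properties of integrators:** Let $\varphi_h$ be the flow of (1). A method $\Phi_h$ has order at least $p$ if $\Phi_h(y)-\varphi_h(y)=\mathcal O(h^{p+1})$. It is symplectic if $(D\Phi_h)^\dagger D\Phi_h=I$, and symmetric if it equals its adjoint $\Phi_h^*=\Phi_{-h}^{-1}$. Each property is required for all smooth $H$ on the fixed space $\mathbb R^{2d}$, all $y$, and sufficiently small $h$.

**Splitting methods:** Suppose a vector field is a sum of $Q$ smooth vector fields. Strang splitting followed by $m$ triple jumps approximates its flow to order $2m+2$. The result is a composition of $3^m(2Q-1)$ exact flows of the summands, over fixed multiples of $h$; see [14] and [13, Ch. II.4–5].

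## 4 Symplectic integration schemes for inverse problems

**General inverse-explicit methods:** The exact flow depends on $H$ through $hH$. We allow any smooth processing of values and gradients of this function.

**Definition 4.1.** A *smooth inverse-explicit method* with $s$ stages is given by

$$
\begin{aligned}
Y_i&=F_i(h,y_0,y_1,K_1,\dots,K_{i-1}),\qquad K_i=\big(hf(Y_i),\,hH(Y_i)\big),\\
0&=R(h,y_0,y_1,K_1,\dots,K_s).
\end{aligned}\tag{2}
$$

Here $F_i$ and $R$ are $C^\infty$ maps into $\mathbb R^{2d}$, independent of $H$, and defined near the points $\xi_y=(0,y,y,0,\dots,0)$. We require that $F_i(\xi_y)=y$, that $R(\xi_y)=0$, and that $\partial_{y_1}R(\xi_y)$ is invertible.

The implicit function theorem defines $y_1=\Phi_h(y_0)$ for small $h$. When $y_0$ and $y_1$ are data, the residual $R$ is explicit. MIRK methods are the case

$$
Y_i=y_0+v_i(y_1-y_0)+h\sum_{j<i}d_{ij}f(Y_j),\qquad R=y_1-y_0-h\sum_ib_if(Y_i)
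$$

with scalar coefficients. Partitioned MIRK methods use different coefficients for positions and momenta.

**A symplectic family:** For $b_i\in\mathbb R$ and $M_i\in\mathfrak{sp}$, consider

$$
\begin{aligned}
Y_0&=\tfrac12(y_0+y_1),& r_0&=y_1-y_0,\\
Y_i&=Y_{i-1}+M_ir_{i-1},\qquad& r_i&=r_{i-1}-hb_if(Y_i),\qquad i=1,\dots,s,
\end{aligned}\tag{3}
$$

and define the step by $r_s=0$. This is of the form (2) with $R=r_s$.

**Proposition 4.2.** *Every method (3) is symplectic.*

*Proof.* For two variations $\delta,\delta'$ of $y_0$, put $\Omega_i=\omega(\delta Y_i,\delta'r_i)+\omega(\delta r_i,\delta'Y_i)$. Expanding gives

$$
\Omega_0=\omega(\delta y_1,\delta'y_1)-\omega(\delta y_0,\delta'y_0).
$$

The update of $Y$ changes this form by $\omega(M_i\delta r,\delta'r)+\omega(\delta r,M_i\delta'r)=0$. The update of $r$ changes it by $-hb_i[\omega(\delta Y,f'\delta'Y)+\omega(f'\delta Y,\delta'Y)]=0$. Since $r_s$ vanishes identically, $\Omega_0=\Omega_s=0$. ∎

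**Minimal number of stages:** Let $s_p(d)$ be the least number of stages of a symplectic smooth inverse-explicit method of order at least $p$ on $\mathbb R^{2d}$. The midpoint rule gives $s_2(d)=1$.

**Theorem 4.3.** *For every $d\ge1$,*

$$
s_3(d)=d(2d+1)+1 .
$$

*For every $m\ge1$ and $p\in\{2m+1,2m+2\}$,*

$$
\sum_{j=0}^m\binom{2d+2j-1}{2j}\;\le\;s_p(d)\;\le\;2\big(3+6m\,d(2d+1)\big)^m .\tag{4}
$$

*In particular, $s_p(d)=\Theta(d^{2m})$ for fixed $m$. The upper bounds are achieved by methods of the form (3).*

The lower bound is proved in Appendix A and the upper bounds in Appendix B. Both rest on one observation. To leading order, symplecticity allows the stages to depend on $f$ only through displacements $hC_if$ from the midpoint, with $C_i\in\mathfrak{sp}$. High order then requires powers of the skew form $\omega(x,u)$ to be linear combinations of powers of the symmetric forms $\omega(x,C_iu)$. This is possible for even powers, but takes many terms.

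**Barriers for any number of stages:** Under either of two structural assumptions, additional stages do not help.

**Theorem 4.4.** *A symplectic smooth inverse-explicit method has order at most two if*

*(a) it is symmetric, or*

*(b) for every $y$, the matrices $\partial_{y_1}F_i(\xi_y)$ have a common invariant subspace other than $0$ and $\mathbb R^{2d}$.*

Appendix C contains the proof. The matrices in (b) are scalar for MIRK methods, which recovers [4, Theorem 4.4], and diagonal for partitioned MIRK methods. By (a), no symmetric symplectic integrator of order above two, such as a higher-order Gauss method, can be rewritten in the form (2).

**An example:** For $d=1$, let $E_1=\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$, $E_2=J$ and $E_3=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Appendix B.1 shows that (3) with

$$
b=\tfrac12(1,-1,1,1),\qquad (M_1,\dots,M_4)=\tfrac1{\sqrt3}\Big(\tfrac12E_1,\;2(E_2-E_1),\;\tfrac12(E_3-E_2),\;-2E_3\Big)
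$$

has order three. By Theorem 4.3, four stages is the minimum.

## 5 The mean inverse integrator with noisy data

**Optimization targets:** Let $\tilde y_j=y(jh)+\delta_j$ for $j=0,\dots,N$, with $h>0$ and independent $\delta_j\sim\mathcal N(0,\sigma^2I)$. Write the residual as $y_1-y_0-h\Psi(y_0,y_1)$, and put $\Psi_j=\Psi(\tilde y_j,\tilde y_{j+1})$. The one-step and mean inverse integrator targets of [4] are

$$
\mathcal T^{\rm OS}_n=\tilde y_n-\tilde y_{n-1}-h\Psi_{n-1},\qquad
\mathcal T^{\rm MII}_n=\tilde y_n-\frac1N\sum_{j\ne n}\tilde y_j-\frac hN\sum_{j=0}^{N-1}w_{nj}\Psi_j,
$$

where $w_{nj}=j+1$ for $j<n$ and $w_{nj}=j-N$ otherwise.

**Sensitivity to noise:** For MIRK methods, [4, Theorem 5.2] approximates the covariances of these targets by linearization. The next result bounds the deviation from the leading terms at every noise level. It covers MIRK methods and the methods (3) whenever $f$ is globally Lipschitz, with $L$ uniform in $h\le1$.

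**Theorem 5.1.** *If $\Psi$ is $C^1$ and $L$-Lipschitz in each argument, then*

$$
\begin{aligned}
\big\|\mathrm{Var}[\mathcal T_n^{\rm OS}]-2\sigma^2I\big\|_2&\le\sigma^2(4hL+2h^2L^2),\\
\big\|\mathrm{Var}[\mathcal T_n^{\rm MII}]-(1+\tfrac1N)\sigma^2I\big\|_2&\le\sigma^2(8hL+4Nh^2L^2).
\end{aligned}
$$

*Proof.* For a unit vector $e$, write $e^T\mathcal T=\text{const}+\sum_j\alpha_je^T\delta_j-G$, where $G$ collects the terms containing $\Psi$. In both cases $\sum|\alpha_j|=2$, while $\sum\alpha_j^2$ is $2$ and $1+1/N$ respectively. Gaussian integration by parts and the Gaussian Poincaré inequality [17, Theorem 3.20] give

$$
\mathrm{Cov}[e^T\delta_j,G]=\sigma^2\,\mathbb E[e^T\nabla_{\delta_j}G],\qquad \mathrm{Var}[G]\le\sigma^2\sum_j\mathbb E|\nabla_{\delta_j}G|^2.
$$

For the one-step target, two of these gradients are bounded by $hL$ and the others vanish. For the mean target, $|w_{nj}|\le N$ gives the bound $hL$ for $j=0,N$ and $2hL$ otherwise. Expanding the variance and taking the supremum over $e$ proves both claims. ∎

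## 6 Conclusion

The order barrier for symplectic MIRK methods extends to all smooth inverse-explicit methods with at most $d(2d+1)$ stages, and to all symmetric ones. Without these restrictions there is no barrier: every order is attainable from evaluations of $f$ alone, and Theorem 4.3 gives the exact rate at which the cost grows with the dimension.

**Limitations:** For $p\ge4$, the bounds in (4) differ by a factor depending on $p$. Definition 4.1 excludes schemes that evaluate Hessians, and schemes whose formulas are singular at $h=0$ or $y_1=y_0$. We have not optimized error constants or run training experiments. For large $d$, the lower bound is itself a reason to consider the derivative-based methods of [9].

## Appendix A. Proof of the lower bound in Theorem 4.3

Let $\Phi$ be a symplectic method (2) of order $p\ge1$. A smooth function of $h$ is called *flat* if its Taylor series at $h=0$ vanishes.

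### A.1 The linear part of a method

After substituting $Y_i=F_i$, (2) is a system for $(y_1,K_1,\dots,K_s)$. Its Jacobian at $h=0$ is invertible and independent of $H$. This has two consequences.

- **(P1)** By implicit differentiation, the Taylor coefficients in $h$ of $y_1$ and $Y_i$ are polynomials in the value and derivatives of $H$ at $y_0$, with coefficients smooth in $y_0$.
- **(P2)** A smooth curve through $\xi_{y_0}$ that solves the system up to a flat error differs from the solution by a flat function.

Differentiating $R(\xi_y)=0$ and $F_i(\xi_y)=y$ gives $\partial_{y_0}R=-\partial_{y_1}R$ and $\partial_{y_0}F_i=I-\partial_{y_1}F_i$ at $\xi_y$. Let $k_j$ denote the first block of $K_j$, and define at $\xi_y$

$$
B_j=-(\partial_{y_1}R)^{-1}\partial_{k_j}R,\qquad V_i=\partial_{y_1}F_i,\qquad A_{ij}=V_iB_j+\partial_{k_j}F_i .
$$

Since $F_i$ involves only earlier stages,

$$
A_{ij}=V_iB_j\qquad\text{for } i\le j.\tag{5}
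$$

Now differentiate (2) with respect to $y_0$. We have $\delta K_i=(Z_i\delta Y_i,\,(J^{-1}k_i)^T\delta Y_i)$, where $Z_i=hf'(Y_i)\in\mathfrak{sp}$. Hence

$$
D\Phi_h=\Upsilon(\xi,Z),\qquad \xi=(h,y_0,y_1,K_1,\dots,K_s),
$$

for a function $\Upsilon$ that is independent of $H$ and smooth near $(\xi_y,0)$. At $\xi=\xi_y$ the differentiated equations read $\delta y_1=\delta y_0+\sum_jB_jZ_j\delta Y_j$ and $\delta Y_i=\delta y_0+\sum_jA_{ij}Z_j\delta Y_j$. Therefore

$$
\Upsilon(\xi_y,Z)=I+\sum_iB_iZ_i+\sum_{i,j}B_iZ_iA_{ij}Z_j+\mathcal O(|Z|^3).\tag{6}
$$

The adjoint $\Phi^*$ also has the form (2), through the substitution $(h,y_0,y_1,K)\mapsto(-h,y_1,y_0,-K)$. Its coefficients are

$$
B_j^*=B_j,\qquad A_{ij}^*=B_j-A_{ij}.\tag{7}
$$

We carry the adjoint along because it is needed in Appendix C.

### A.2 Removing repeated stages

Among the $2s$ stages of $\Phi$ and $\Phi^*$, call two *equivalent at $y$* if, for $y_0=y$, their difference is flat for every $H$. By (P1), inequivalence is an open condition on $y$. Choose $y_*$ with the largest number of inequivalent pairs. The equivalence relation is then constant on a neighbourhood $U$ of $y_*$.

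In each equivalence class, keep only the first stage of $\Phi$, and use its value $K_i$ in place of those of the later ones. The reduced method has the form (2). For $y_0\in U$, the old solution solves the reduced equations up to flat errors. By (P2), the Taylor series in $h$ of $\Phi_h$, and hence of $D\Phi_h$, is unchanged on $U$. So are the Taylor series of the retained stages.

Stage $i$ of $\Phi^*$ at $(h,y)$ is stage $i$ of $\Phi$ at $(-h,\Phi_h^*(y))$, and conversely. Thus two stages of $\Phi^*$ are equivalent on $U$ exactly when the corresponding stages of $\Phi$ are. The reduction of $\Phi^*$ is therefore the adjoint of the reduction of $\Phi$.

From now on both methods are reduced, and all coefficients are evaluated at $\xi_{y_*}$. Order, symplecticity and, if assumed, symmetry continue to hold at $y_*$ up to flat errors. Let $a(i)$ and $a^*(i)$ be the classes of the $i$th stages of $\Phi$ and $\Phi^*$. Both maps are injective. We attach an independent variable $Z_a\in\mathfrak{sp}$ to each class, and evaluate $\Upsilon$ at $(Z_{a(i)})_i$ and $\Upsilon^*$ at $(Z_{a^*(i)})_i$.

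**Lemma A.1.** *Let $P$ be a polynomial map such that $P(D\Phi_h(y_*),D\Phi_h^*(y_*))$ is flat for every $H$. Then $P(\Upsilon(\xi_{y_*},Z),\Upsilon^*(\xi_{y_*},Z))$ has vanishing Taylor series at $Z=0$.*

*Proof.* Finitely many nonzero polynomials can be made nonzero simultaneously. So by (P1) there is a Hamiltonian $H_0$ for which no two inequivalent stages have a flat difference. Let $\xi(h)$ and $\xi^*(h)$ be the solutions of the two methods for $H_0$, and let $x_a(h)$ be one stage in class $a$. For a parameter $\tau$ and symmetric matrices $S_a$, define

$$
\ell_a(x,\tau)=\prod_{c\ne a}|x-x_c(\tau)|^4,\qquad \lambda_a(\tau)=\ell_a(x_a(\tau),\tau),
$$

$$
H_{\tau,S}(x)=H_0(x)+\tfrac12\sum_a\ell_a(x,\tau)\,(x-x_a(\tau))^TS_a(x-x_a(\tau)).
$$

No $\lambda_a$ is flat. At $x_a(\tau)$, the function $H_{\tau,S}$ has the same value and gradient as $H_0$, and its Hessian is $\nabla^2H_0+\lambda_a(\tau)S_a$.

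For $H_{\tau,S}$, the expression $P(D\Phi_h,D\Phi_h^*)$ is smooth in $(h,\tau,S)$ and flat in $h$ for each $(\tau,S)$. It therefore stays flat when we set $\tau=h$. For $\tau=h$, the curves $\xi(h)$ and $\xi^*(h)$ solve the equations for $H_{\tau,S}$ up to flat errors, so (P2) applies. Put

$$
\mathcal E(h,Z)=P\big(\Upsilon(\xi(h),Z),\Upsilon^*(\xi^*(h),Z)\big),\qquad Z_a^0(h)=hJ\nabla^2H_0(x_a(h)).
$$

We conclude that $\mathcal E\big(h,(Z_a^0(h)+h\lambda_a(h)JS_a)_a\big)$ is flat for every $S$. Since partial derivatives commute, its derivatives with respect to $S$ are flat too.

At $S=0$, each such derivative is the corresponding $Z$-derivative of $\mathcal E$ at $(h,Z^0(h))$, multiplied by powers of the functions $h\lambda_a(h)$. These factors are not flat, so the $Z$-derivative is flat. Evaluating it at $h=0$ proves the lemma. ∎

### A.3 Consequences of symplecticity

**Lemma A.2.** *(i) If $BZ\in\mathfrak{sp}$ for all $Z\in\mathfrak{sp}$, then $B$ is scalar. (ii) If $\sum_{i,j}Z_iW_{ij}Z_j=0$ for all $Z_i\in\mathfrak{sp}$, then every matrix $W_{ij}$ is zero.*

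*Proof.* The matrices $Z^x=x\,\omega(x,\cdot)$ lie in $\mathfrak{sp}$.

(i) The form $\omega(u,BZ^xu')=\omega(u,Bx)\,\omega(x,u')$ is symmetric only if $Bx$ is a multiple of $x$. This holds for all $x$, so $B$ is scalar.

(ii) Taking $Z_i=J$ and the other variables zero gives $W_{ii}=0$. Taking $Z_i=Z^x$, $Z_j=Z^u$ and the others zero then gives

$$
\omega(x,W_{ij}u)\,x\,\omega(u,\cdot)+\omega(u,W_{ji}x)\,u\,\omega(x,\cdot)=0.
$$

Thus $\omega(x,W_{ij}u)=0$ for all linearly independent $x,u$, and by continuity $W_{ij}=0$. ∎

By Lemma A.1, $\Upsilon^\dagger\Upsilon=I$ holds to all orders in (6). The linear terms and Lemma A.2(i) give $B_i=b_iI$ with $b_i\in\mathbb R$. The quadratic terms and Lemma A.2(ii) give

$$
b_iA_{ij}+b_jA_{ji}^\dagger=b_ib_jI.\tag{8}
$$

Call stage $i$ *active* if $b_i\neq0$. If $i$ is active and $j$ is not, (8) gives $A_{ij}=0$. For active $i=j$, (5) and (8) give $V_i=\frac12I+X_i$ with $X_i\in\mathfrak{sp}$. For active $i<j$, (5) determines $A_{ij}$, and (8) then determines $A_{ji}$. The result is

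$$
A_{ij}=b_j\big(\tfrac12I+X_{\min(i,j)}\big)\qquad\text{for active }i,j.\tag{9}
$$

### A.4 Consequences of the order

Translate so that $y_*=0$, and let $c_i=\sum_jA_{ij}$. Take the linear Hamiltonian with $H(0)=0$ and $f\equiv u$. Then

$$
y_1=h\Big(\eta+\sum_ib_iu\Big)+\mathcal O(h^2),\qquad Y_i=h(\eta_i+c_iu)+\mathcal O(h^2).
$$

The vectors $\eta,\eta_i$ come from the explicit dependence of (2) on $h$, and do not depend on $u$. Order one gives $\sum_ib_i=1$.

For $1\le k\le p-1$ and $x\ne0$, add $\omega(x,y)^{k+1}/(k+1)$ to $H(y)$. This adds $\omega(x,y)^kx$ to $f(y)$, and changes the exact solution by $h^{k+1}\omega(x,u)^kx/(k+1)$.

At the old stages, $hf(Y_i)$ changes by $h^{k+1}\omega(x,\eta_i+c_iu)^kx+\mathcal O(h^{k+2})$, and $hH(Y_i)$ changes by $\mathcal O(h^{k+2})$. The Jacobian of the system is within $\mathcal O(h)$ of its value at $h=0$. Hence $y_1$ changes by

$$
h^{k+1}\sum_ib_i\,\omega(x,\eta_i+c_iu)^kx+\mathcal O(h^{k+2}).
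$$

Since $k+1\le p$, the coefficients of $h^{k+1}$ in the two changes agree. Their parts of degree $k$ in $u$ give

$$
\sum_ib_i\,\omega(x,c_iu)^k=\frac{\omega(x,u)^k}{k+1}.
$$

By (9), for active $i$ we have $c_i=\frac12I+C_i$, where $C_i=\sum_jb_jX_{\min(i,j)}\in\mathfrak{sp}$. Here and in the rest of this appendix, sums run over active stages. Put $g_i(x,u)=\omega(x,C_iu)$, a symmetric form. The binomial theorem yields

$$
\sum_ib_i\,g_i(x,u)^k=\omega(x,u)^k\int_{-1/2}^{1/2}t^k\,dt,\qquad0\le k\le p-1.\tag{10}
$$

### A.5 Counting stages

Let $p\ge2m+1$. In (10), replace $(x,u)$ by $(x+\alpha u,\,x-\alpha u)$. Then $g_i(x,u)$ becomes $g_i(x,x)-\alpha^2g_i(u,u)$, and $\omega(x,u)$ becomes $-2\alpha\,\omega(x,u)$. For $0\le j,l\le m$, take $k=j+l$ and compare coefficients of $\alpha^{2l}$:

$$
\sum_ib_i\,g_i(x,x)^jg_i(u,u)^l=\delta_{jl}\,\gamma_j\,\omega(x,u)^{2j},\qquad \gamma_j=\frac{(-1)^j}{(2j+1)\binom{2j}{j}}.\tag{11}
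$$

With $\psi_i(x)=\sum_{j=0}^mg_i(x,x)^j$, summation over $j$ and $l$ gives

$$
\sum_ib_i\,\psi_i(x)\psi_i(u)=\sum_{j=0}^m\gamma_j\,(x^TJu)^{2j}.
$$

Expand both sides in monomials of $x$ and monomials of $Ju$. The coefficient matrix on the left has rank at most $s$. The one on the right is diagonal, with a nonzero entry for each monomial of even degree at most $2m$ in $2d$ variables. There are $\sum_{j=0}^m\binom{2d+2j-1}{2j}$ such monomials, which proves the lower bound in (4). For $m=1$ this number is $\nu+1$. ∎

## Appendix B. Proof of the upper bounds in Theorem 4.3

**Lemma B.1.** *There are $E_1,\dots,E_\nu\in\mathfrak{sp}$ and signs $\varepsilon_a=\pm1$ such that*

$$
\sum_a\varepsilon_a\,\omega(x,E_au)^2=\omega(x,u)^2\quad\text{for all }x,u,\qquad\text{equivalently}\qquad\sum_a\varepsilon_a(E_au)(E_au)^T=uu^T.
$$

*Proof.* The matrix $W(x,u)=x\,\omega(u,\cdot)+u\,\omega(x,\cdot)$ lies in $\mathfrak{sp}$ and satisfies $\frac12\operatorname{tr}W(x,u)^2=\omega(x,u)^2$. Diagonalize the quadratic form $\frac12\operatorname{tr}W^2$ on $\mathfrak{sp}$ as $\sum_{a=1}^\nu\varepsilon_a\ell_a(W)^2$, with $\ell_a$ linear. Each $\ell_a(W(x,u))$ is a symmetric bilinear form, so it equals $\omega(x,E_au)$ for some $E_a\in\mathfrak{sp}$. ∎

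### B.1 Order three with $\nu+1$ stages

On a solution of (3) we have $r_{i-1}=h\sum_{j\ge i}b_jf(Y_j)$. With $X_i=M_1+\dots+M_i$, it follows that

$$
y_1=y_0+h\sum_ib_if(Y_i),\qquad Y_i=y_0+h\sum_jA_{ij}f(Y_j),\qquad A_{ij}=b_j\big(\tfrac12I+X_{\min(i,j)}\big).
$$

Let $s=\nu+1$. Set $t_1=1$, $t_{a+1}=2^{-\varepsilon_a}t_a$ for $a\le\nu$, and $t_{s+1}=0$. Put $b_i=t_i-t_{i+1}$. Then $\sum_{j\ge i}b_j=t_i>0$ for $i\le s$, and $b_a$ has sign $\varepsilon_a$ for $a\le\nu$. Define

$$
\kappa_a=\big(12|b_a|t_at_{a+1}\big)^{-1/2},\qquad
\theta_{ia}=\begin{cases}0,&i<a,\\ \kappa_at_{a+1},&i=a,\\-\kappa_ab_a,&i>a.\end{cases}
$$

Directly, $\sum_ib_i\theta_{ia}=0$ and $\sum_ib_i\theta_{ia}^2=\kappa_a^2b_at_at_{a+1}=\varepsilon_a/12$. For $a<c$, the value $\theta_{ia}$ is constant over those $i$ with $\theta_{ic}\ne0$, so $\sum_ib_i\theta_{ia}\theta_{ic}=0$. By Lemma B.1, the matrices $C_i=\sum_a\theta_{ia}E_a$ satisfy

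$$
\sum_ib_i=1,\qquad\sum_ib_iC_i=0,\qquad\sum_ib_i(C_iu)(C_iu)^T=\tfrac1{12}uu^T.\tag{12}
$$

Choose $M_i=(C_i-C_{i-1})/t_i$, with $C_0=0$. Then $\sum_jb_jX_{\min(i,j)}=\sum_{l\le i}t_lM_l=C_i$. Hence $c_i:=\sum_jA_{ij}=\frac12I+C_i$ and $\sum_ib_iA_{ij}=b_jc_j$. Taylor expansion at $y_0$ gives

$$
y_1=y_0+hf+h^2\sum_ib_if'c_if+h^3\sum_ib_i\Big(\tfrac12f''(c_if,c_if)+f'c_if'c_if\Big)+\mathcal O(h^4).
$$

By (12), the coefficient of $h^2$ is $\frac12f'f$, and the $f''$ terms sum to $\frac16f''(f,f)$. For the remaining terms, note that $C_if'C_i\in\mathfrak{sp}$ and

$$
\sum_ib_i\,\omega(u,C_if'C_iu)=-\sum_ib_i\,\omega(C_iu,f'C_iu)=-\tfrac1{12}\,\omega(u,f'u).
$$

A matrix in $\mathfrak{sp}$ is determined by this quadratic form, so $\sum_ib_iC_if'C_i=-\frac1{12}f'$. The remaining terms therefore sum to $(\frac14-\frac1{12})f'f'f=\frac16f'f'f$. This matches the exact flow through $h^3$. With Proposition 4.2 and Appendix A, we obtain $s_3(d)=\nu+1$.

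The example in Section 4 is this construction with $\varepsilon=(1,-1,1)$.

### B.2 Order $p=2m+2$

**Lemma B.2.** *There are $Q\le(1+2m\nu)^m$ weights $\beta_i\in\mathbb R$ and matrices $X_i\in\mathfrak{sp}$ such that*

$$
\sum_{i=1}^Q\beta_i\,P(X_iw)=\tfrac12\big(P(w/2)+P(-w/2)\big)\tag{13}
$$

*for all $w\in\mathbb R^{2d}$ and all polynomials $P$ of degree at most $2m+1$.*

*Proof.* On polynomials $\phi(\theta)$ of degree at most $2m+1$ in $\theta\in\mathbb R^\nu$, define

$$
\Lambda(\phi)=\sum_{j=0}^m\frac{(\Delta^j\phi)(0)}{4^j(2j)!},\qquad\Delta=\sum_a\varepsilon_a\partial_{\theta_a}^2 .
$$

Each term of $\Lambda$ takes derivatives of even order in at most $m$ of the variables. In one variable, such a derivative at $0$ is a fixed linear combination of the values at $-m,\dots,m$, by Lagrange interpolation of the even part. Thus $\Lambda(\phi)=\sum_i\beta_i\phi(\theta^{(i)})$, where $\theta^{(i)}$ runs over the points of $\{-m,\dots,m\}^\nu$ with at most $m$ nonzero entries. Their number is $\sum_{j\le m}\binom\nu j(2m)^j\le(1+2m\nu)^m$.

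Put $X_i=\sum_a\theta_a^{(i)}E_a$. It suffices to check (13) for $P=\omega(x,\cdot)^k$ with $k\le 2m+1$, since these polynomials span. The left side is then $\Lambda(\phi)$ for $\phi(\theta)=\big(\sum_a\theta_a\,\omega(x,E_aw)\big)^k$. By Lemma B.1, this equals $2^{-k}\omega(x,w)^k$ for even $k$ and $0$ for odd $k$, as required. ∎

To a function $\mathcal H(z,w)$ on $\mathbb R^{2d}\times\mathbb R^{2d}$, associate the system

$$
\dot z=-J\nabla_w\mathcal H,\qquad\dot w=-J\nabla_z\mathcal H.\tag{14}
$$

Start it at $z=\frac12(y_0+y_1)$, $w=y_1-y_0$, with the exact value $y_1=\varphi_h(y_0)$. We use two functions:

$$
\mathcal H_0=\tfrac12\big(H(z-w/2)+H(z+w/2)\big),\qquad\mathcal H_1=\sum_i\beta_iH(z+X_iw).
$$

**The exact system:** For $\mathcal H_0$, the point $z-w/2$ follows the vector field $f/2$, and $z+w/2$ follows $-f/2$. Hence $w(t)=\mathcal O(h)$ for $|t|\le|h|$, and

$$
w(h)=\varphi_{-h/2}(y_1)-\varphi_{h/2}(y_0)=0.
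$$

**The approximate system:** By (13), the Taylor expansions of $\mathcal H_0$ and $\mathcal H_1$ in $w$ agree through degree $p-1$, for every $z$. Along the solution just described, the two vector fields therefore differ by $\mathcal O(h^{p-1})$ in the $z$ component and by $\mathcal O(h^p)$ in the $w$ component. By Grönwall's inequality, the two solutions differ by $\mathcal O(h^p)$ for $|t|\le|h|$. Inserting this bound in the equation for $w$ and integrating once more gives $w(h)=\mathcal O(h^{p+1})$ for $\mathcal H_1$.

**Splitting:** For one summand $\beta H(z+Xw)$, the identity $-JX^T=XJ$ turns (14) into

$$
\dot z=\beta Xf(Y),\qquad\dot w=-\beta f(Y),\qquad Y=z+Xw .
$$

Here $\dot Y=0$, so the exact flow needs one evaluation of $f$. Apply the splitting method of order $p$ from Section 3 to $\mathcal H_1$. It consists of

$$
s=3^m(2Q-1)\le2(3+6m\nu)^m
$$

such flows. Let the $l$th flow use the matrix $X^{(l)}$, and let $hb_l$ be its duration times its weight. Denote its evaluation point by $Y_l$ and the value of $w$ after it by $r_l$. With $X^{(0)}=0$,

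$$
Y_l=Y_{l-1}+\big(X^{(l)}-X^{(l-1)}\big)r_{l-1},\qquad r_l=r_{l-1}-hb_lf(Y_l).
$$

This is (3) with $M_l=X^{(l)}-X^{(l-1)}$, so the resulting method is symplectic by Proposition 4.2.

The splitting error is $\mathcal O(h^{p+1})$, and hence $r_s(y_0,\varphi_h(y_0))=\mathcal O(h^{p+1})$. Finally, $r_s(y_0,\Phi_h(y_0))=0$ and $\partial_{y_1}r_s=I+\mathcal O(h)$. Therefore $\Phi_h(y_0)-\varphi_h(y_0)=\mathcal O(h^{p+1})$. ∎

## Appendix C. Proof of Theorem 4.4

Suppose the order is at least three, and use the reduced method of Appendix A. By (11) with $j=l=1$, every square $\omega(x,u)^2$, viewed as a function of $x$, is a linear combination of the forms $g_i(x,x)$. These forms therefore span all quadratic forms. So the $C_i$ span $\mathfrak{sp}$, and hence **the active $X_i$ span $\mathfrak{sp}$**. We contradict this in both cases.

(a) By Lemma A.1, $\Upsilon$ and $\Upsilon^*$ have the same Taylor series in the class variables $Z_a$. Compare their linear terms using (6) and (7). This gives a permutation $\pi$ of the active stages with $a(i)=a^*(\pi(i))$ and $b_{\pi(i)}=b_i$. The quadratic terms and Lemma A.2(ii) give $A_{ij}=A^*_{\pi(i)\pi(j)}$ for active $i,j$. By (7) and (9),

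$$
X_{\min(i,j)}=-X_{\min(\pi(i),\pi(j))}.\tag{15}
$$

Taking $i=j$ shows that $\pi$ preserves the set of active indices with $X_i\ne0$. This set is nonempty, since the $X_i$ span $\mathfrak{sp}$. Let $i$ be its smallest element and $j=\pi^{-1}(i)$. Both minima in (15) then equal $i$, so $X_i=-X_i$, a contradiction.

(b) Reduction does not change the matrices $V_i$ of the retained stages. A subspace invariant under all $V_i$ is invariant under the $X_i=V_i-\frac12I$, and hence under $\mathfrak{sp}$. If it contains some $w\ne0$, it contains $Z^xw=\omega(x,w)\,x$ for every $x$. These vectors span $\mathbb R^{2d}$, contradicting the assumption that the subspace is proper. ∎
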